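# Equilibrium Exploration in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine that sells clicks must learn click-through rates from the ads it shows. If it always shows the ad that currently looks best, and advertisers bid their values, it can lose a constant fraction of the welfare forever. Li, Mahdian and McAfee observed that an advertiser who faces exogenous prices adds a *value of learning* to her bid. They left open the game in which her competitors are strategic as well. We analyze this game for two advertisers and an arbitrary prior, and show that competition supplies the missing exploration. A sequence of $T$ second-price auctions has a unique equilibrium in undominated bids. Its regret is $O(\sqrt T)$ for every prior and $O(\log^2T)$ for uniform priors. For finite priors without ties, its leading term is *exactly twice* that of the best bandit algorithm. The advertisers bear the whole cost: after every history, the price is at least the expected price under known click-through rates. With three advertisers, the regret can be linear.

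## 1 Introduction

A pay-per-click auction ranks ads by bid times estimated click-through rate, and the estimate for an ad improves mainly when that ad is shown. The auctioneer therefore faces a multi-armed bandit problem. The ordinary auction is the greedy algorithm for this problem, and the greedy algorithm typically has linear regret [7]. The usual conclusion is that exploration has to be built into the mechanism.

This reasoning holds the bids fixed. Li, Mahdian and McAfee [19] showed that a forward-looking advertiser who faces independent random prices overbids in order to be explored. They also argued that advertisers, rather than the seller, can be made to pay for learning. They regarded a formal analysis of the Bayesian game between several such advertisers as out of reach. In that game a bid has a second purpose, since winning also keeps a rival from being explored. It is not clear whether such a market ever finds the better ad.

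We answer this question for two advertisers with commonly known values who compete for one slot. Both click-through rates may be unknown, and they may be correlated. Our main result is that *the auction without exploration has regret of optimal order*. If $\Delta$ is the gap between the true values per impression of the two ads, the equilibrium regret is at most an absolute constant times
$$E\Big[\min\Big\{T\Delta,\ \sqrt T,\ \frac{\log T}{\Delta}\Big\}\Big]$$
for every prior (Theorem 2). For finite priors we find the exact asymptotics: the worse ad is shown twice as often as the Lai–Robbins bound requires (Theorem 3).

Our second result is that the seller pays nothing for this learning, in any round. After every history, the price is at least the expected price of an auction in which the click-through rates are known (Theorem 1).

The restriction to two advertisers is necessary. With three, there is a prior for which every equilibrium has linear regret, and an independent prior for which some equilibrium does (Theorem 4).

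The main difficulty is that an advertiser who deviates in order to explore meets prices off the equilibrium path, and the obvious bound on these prices is of order $T$. We control them by double counting. The advertiser who sets a price is indifferent to paying it. Hence the sum of prices over a rectangle of impression counts can be charged to one advertiser by rows and to the other by columns. This bounds each advertiser's loss by the square root of her rival's, and the two bounds can be solved together.

**Previous Work.** Most work on learning in ad auctions changes the mechanism. Deterministic truthful mechanisms have regret $\Omega(T^{2/3})$ [6, 12], randomization restores the bandit rates [5], and the dynamic pivot mechanism implements the Bayes-optimal policy [11]. These mechanisms allow private values and many bidders, but in all of them the auctioneer runs the exploration. Hummel and McAfee [15] compute the auctioneer's value of learning. Iyer, Johari and Sundararajan [16] study learning bidders in a mean field limit, where no bidder affects her rivals.

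The closest models are those of Bergemann and Välimäki. They show that two sellers who compete for one *forward-looking* buyer experiment efficiently [8]. With many small buyers, who act myopically as our auctioneer does, they solve continuous-time models with one product of unknown quality [9, 10]. The observations that an incumbent benefits from information about an entrant, and that this can cause excess experimentation, are theirs. To our knowledge, no regret bound was known for such a market when both alternatives are unknown. Pricing can also restore learning in herding models with private signals [3], whereas competition without prices can discourage exploration [20].

Our equilibrium notion is that of Gale and Stegeman [14], and the proof of Theorem 1 adapts their declining-price argument to random states. In their deterministic model the worst-case efficiency is $1/T$, and $1-1/e$ for concave valuations [2], so those results do not give sublinear regret. Ahunbay and Vetta [2] sum payoffs along off-path rays, as we do in Section 6. The complications caused by a third bidder are studied in [21, 22].

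## 2 Model and Notations

One slot is sold in each of $T\ge2$ rounds. Until Section 7 there are two advertisers, and $j$ denotes the rival of $i$. Advertiser $i$ is risk neutral and has value $v_i\in(0,1]$ per click. Her ad has clickability $\lambda_i$, and $\lambda=(\lambda_1,\lambda_2)$ is drawn from an arbitrary prior on $[0,1]^2$. Given $\lambda$, impressions of ad $i$ are clicked independently with probability $\lambda_i$. The values and the prior are common knowledge, clicks are public, and nobody observes $\lambda$. We write $E_\lambda$ and $\Pr_\lambda$ for conditioning on $\lambda$, and put
$$\theta_i=v_i\lambda_i,\qquad \Delta_i=(\theta_j-\theta_i)^+,\qquad \Delta=\Delta_1+\Delta_2 .$$

A *state* $s=(k_1,N_1,k_2,N_2)$ records the clicks and impressions of each ad, and $t=(T-N_1-N_2)^+$ is the number of rounds left. We consider all states that have positive probability under some sequence of impressions, including those with $N_1+N_2>T$. Define
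$$\hat\lambda_i=E[\lambda_i\mid s],\quad r_i=E[\theta_i\mid s],\quad \rho_i=E[\Delta_i\mid s],\quad \mu=E[\min(\theta_1,\theta_2)\mid s].$$
Thus $\rho_i$ is the expected regret of showing ad $i$ once, and $r_j-\rho_i=\mu$.

A bid $b_i$ gives ad $i$ the *score* $z_i=\hat\lambda_ib_i$. The highest score wins, with ties broken by a fixed priority order. If the second-highest score is $p$, the winner pays $p/\hat\lambda_i$ per click, which is $p$ in expectation. We therefore let advertisers choose scores $z_i\ge0$ directly. (When $\hat\lambda_i=0$ only the score $0$ is available, and it is the score used in every equilibrium below.) The same game describes a second-price auction of impressions, whose auctioneer needs to know nothing about the prior or the values.

An *equilibrium* is a pure subgame perfect equilibrium with the following property. At every history, no score used is weakly dominated in the one-round game whose payoffs include the continuation payoffs. If $w_u$ is the winner of round $u$, the *regret* and the *premium* are
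$$\mathrm{Reg}=E\sum_{u=1}^T\Delta_{w_u},\qquad \mathrm{Prem}=E[\text{revenue}]-T\,E[\min(\theta_1,\theta_2)].$$
Both compare the equilibrium with the one that would arise if $\lambda$ were public.

For a function $f$ of the state, $P_if(s)$ is its expected value after one more impression of ad $i$, and $D_if=f-P_if$. The order of two observations does not matter, so $P_1P_2=P_2P_1$. Posterior expectations, such as $r_i$, $\rho_i$ and $\mu$, are fixed by both operators.

It is convenient to draw the click outcomes $X_{i,1},X_{i,2},\dots$ of each ad in advance. Let $s_{a,b}$ be the state formed by the first $a$ outcomes of ad 1 and the first $b$ outcomes of ad 2, and let $s_n=s_{n,n}$. If $Y$ is a function of the outcomes that form $s_{a,b}$, then
$$E[Y\rho_i(s_{a,b})]=E[Y\Delta_i].\tag{1}$$
Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

## 3 Prices in auctions without exploration

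Suppose the continuation payoffs $U_1,U_2$ depend only on the state. Advertiser $i$ gets $r_i-p+P_iU_i$ if she wins at price $p$, and $P_jU_i$ if she loses. The current round is then an ordinary second-price auction, and her dominant score is the price that makes her indifferent. This suggests setting $U_i=0$ for $t=0$ and, for $t\ge1$,
$$z_i=r_i+P_iU_i-P_jU_i,\qquad p=\min(z_1,z_2),\qquad U_i=P_jU_i+z_i-p.\tag{2}$$
The term $P_iU_i-P_jU_i$ is the two-player value of learning, per impression. From (2) we get $U_i\ge0$ and, for $t\ge1$,
$$D_iU_i=r_i-p,\qquad D_jU_i=z_i-p\ \ge 0.\tag{3}$$
The first identity holds for the loser as well as the winner.

**Theorem 1.** *The scores in* (2) *are non-negative and form the unique equilibrium. At every state with $t\ge1$ we have $p\ge\mu$. If $t\ge2$ and $w$ is the winner, then also $p\ge P_wp$.*

*Proof.* Fix a state with $t\ge2$, and let $w$ and $\ell$ be the winner and the loser under (2) at that state. Since $P_wr_\ell=r_\ell$ and the operators commute, (3) gives
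$$D_wp=D_w(r_\ell-D_\ell U_\ell)=-D_\ell D_wU_\ell=-(z_\ell-p)+P_\ell(z_\ell-p).$$
The first term is zero at this state and the second is non-negative. Hence $p\ge P_wp$.

When $t=1$ we have $p=\min(r_1,r_2)\ge\mu$. Since $P_w\mu=\mu$, induction gives $p\ge\mu\ge0$ for all $t\ge1$. In particular the scores are feasible.

Finally, suppose that the equilibrium payoffs are given by (2) whenever $t-1$ rounds are left. With $t$ rounds left, $z_i$ is then weakly dominant and is the only undominated score. Existence and uniqueness follow by induction. ∎

So the expected revenue per round is non-increasing, and it never falls below the revenue under known clickabilities.

*An example.* Let $\theta_1=1/2$ be known. Let $v_2=1$, and let $\lambda_2$ be $1$ with a small probability $\pi$ and $0$ otherwise. As long as the entrant expects never to win, her score is $\pi+(t-1)\pi/2$. The incumbent has to pay this in *every* round in which she keeps the entrant out. Doing so until the end earns her $t(1-\pi)/2-\pi t(t+1)/4$, while giving way once earns her $(t-1)(1-\pi)/2$. She gives way when $\pi t(t+1)/2>1-\pi$.

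Thus the market explores when $\pi$ exceeds order $t^{-2}$, whereas a planner's threshold has order $t^{-1}$. The squared threshold is the source of the factor two in Theorem 3.

## 4 Cost of learning

If $\lambda$ were public, advertiser $j$ would earn $\Delta_i$ per round. Her expected loss from not knowing $\lambda$ is therefore
$$K_i=t\rho_i-U_j .$$
Let $Q=p-\mu$ for $t\ge1$ and $Q=0$ for $t=0$. By Theorem 1, $Q\ge0$. By (3), at every state,
$$D_jK_i=Q,\qquad D_iK_i\le\rho_i,\tag{4}$$
and the inequality is an equality when $t\ge1$ and $i$ wins. Summing along the equilibrium path from $s$ gives
$$K_i(s)=E\Big[\sum_{\text{rounds won by }i}\rho_i+\sum_{\text{rounds won by }j}Q\ \Big|\ s\Big].\tag{5}$$
So the regret caused by showing an ad is borne by its rival. Also $0\le K_i\le T\rho_i$, and
$$\mathrm{Reg}+\mathrm{Prem}=K_1(s_0)+K_2(s_0).\tag{6}$$

Call a function $f\ge0$ *excessive* if $P_1f\le f$ and $P_2f\le f$. Non-negative combinations of excessive functions are excessive. Since the operators commute, so are $P_1f$ and $P_2f$. Let $M_i$ be the least excessive function with $M_i\ge K_i$. It is zero for $t=0$, and is given for $t\ge1$ by the recursion $M_i=\max\{K_i,P_1M_i,P_2M_i\}$. For $n\ge1$ define
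$$F_{i,n}=\min\big\{n\rho_i,\ T\sqrt{2\rho_1\rho_2}\big\},\qquad G_{i,n}=\sqrt{2n\rho_iM_j}.$$

**Lemma 1.** *At every state and for every $n\ge1$:*

(a) $M_i\le P_i^nM_i+n\rho_i$;

(b) $M_i\le P_j^nM_i+G_{i,n}$;

(c) $M_i\le G_{i,T}\le T\sqrt{2\rho_1\rho_2}$;

(d) $M_i\le (P_1P_2)^nM_i+F_{i,n}+G_{i,n}$.

*Proof.* (a) The right side is excessive, and it is at least $K_i$ by (4).

(b) For every $a\ge0$, (4) gives
$$K_i\le a\rho_i+P_i^aK_i=a\rho_i+P_j^nP_i^aK_i+\sum_{b=0}^{n-1}P_j^bP_i^aQ .$$
Average this over $a=0,\dots,m-1$. The rival's identity $D_iK_j=Q$ gives
$$\sum_{a=0}^{m-1}P_i^aQ=K_j-P_i^mK_j\le M_j .$$
Since $M_i$ and $M_j$ are excessive, we obtain
$$K_i\le\frac{m-1}{2}\rho_i+P_j^nM_i+\frac nmM_j .\tag{7}$$
For fixed $m$ the right side is excessive, so it bounds $M_i$ as well. We may now choose $m$ separately at each state. If $\rho_iM_j>0$, take $m=\lceil\sqrt{2nM_j/\rho_i}\,\rceil$. If $M_j=0$, take $m=1$. If $\rho_i=0$, let $m\to\infty$.

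(c) Apply (b) with $n=T$, where $P_j^TM_i=0$. Also $M_j\le T\rho_j$, because $T\rho_j$ is excessive and at least $K_j$.

(d) Write
$$M_i-P_i^nP_j^nM_i=(M_i-P_i^nM_i)+P_i^n(M_i-P_j^nM_i).$$
The first term is at most $F_{i,n}$ by (a) and (c). By (b) and the Cauchy–Schwarz inequality, the second is at most $\sqrt{2n\,(P_i^n\rho_i)(P_i^nM_j)}\le G_{i,n}$. ∎

The lemma does not refer to the equilibrium path. We can therefore bound the equilibrium loss by following any convenient sequence of impressions.

## 5 Efficiency of auctions without exploration

We now apply Lemma 1(d) along the states $s_1,s_2,s_4,\dots$. Let
$$\psi(\Delta)=\min\{T\Delta,\ \sqrt T,\ (\log T)/\Delta\},\qquad\psi(0)=0.$$

**Theorem 2.** *For all values, all priors and all $T\ge2$, the equilibrium satisfies*
$$\mathrm{Reg}+\mathrm{Prem}\le C\,E[\psi(\Delta)].$$
*In particular, the regret is $O(\sqrt T)$ uniformly over priors. It is $O(\log^2T)$ if $\Delta$ has a bounded density, and $O(\log T)$ if $\Delta$ is bounded away from zero.*

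No allocation rule improves on these orders, even if it ignores incentives. The lower bounds are $\Omega(\sqrt T)$ for the worst prior [4], $\Omega(\log^2T)$ for independent uniform priors with equal values [17], and $\Omega(\log T)$ for the finite priors with $c^*>0$ in Section 6.

*Proof.* Let $\mathcal S$ be the set of powers of two in $[1,2T)$. For $n\in\mathcal S$ define
$$x_n=E\big[n\Delta e^{-\sqrt n\Delta}\big],\qquad y_n=E\big[\Delta\min\{n,\,Te^{-n\Delta^2/32}\}\big].$$

*Step 1: weights.* We expect $M_i$ to be small where ad $i$ looks better, and we give such states extra weight. Put
$$Z_{i,n}=\frac1{\sqrt n}\sum_{u=1}^n(v_iX_{i,u}-v_jX_{j,u}),\qquad W_{i,n}=\exp(Z_{i,n}^+),$$
$$\kappa=\max_{i,\ m\in\mathcal S}E[W_{i,m}M_i(s_m)]<\infty .$$
Let $\xi=Z_{i,n}-\sqrt n(\theta_i-\theta_j)$. Hoeffding's inequality gives $\Pr_\lambda[\pm\xi\ge x]\le e^{-x^2}$ for $x\ge0$, and hence $E_\lambda e^{\xi^2/2}\le3$. Write $\|\cdot\|_q$ for the $L^q$ norm given $\lambda$. It follows that
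$$\|W_{i,m}\|_4\le Ce^{\sqrt m\Delta_j},\qquad \|1/W_{j,n}\|_2\le Ce^{-\sqrt n\Delta_i}.\tag{8}$$

Fix $i$ and $m\in\mathcal S$. Apply Lemma 1(d) with step $n$ at $s_n$, for $n=m,2m,\dots$. The largest $n\in\mathcal S$ is at least $T$, and there we use $M_i\le G_{i,n}$ from Lemma 1(c) instead. This gives
$$E[W_{i,m}M_i(s_m)]\le\sum_{n\in\mathcal S,\ n\ge m}E\big[W_{i,m}\big(F_{i,n}(s_n)+G_{i,n}(s_n)\big)\big].\tag{9}$$

*Step 2: the terms $G_{i,n}$.* By Cauchy–Schwarz and (1),
$$E[W_{i,m}G_{i,n}(s_n)]^2\le 2n\,E\big[\Delta_iW_{i,m}^2/W_{j,n}\big]\cdot E[W_{j,n}M_j(s_n)].$$
When $\Delta_i>0$, (8) gives $E_\lambda[W_{i,m}^2/W_{j,n}]\le Ce^{-\sqrt n\Delta}$. Therefore
$$E[W_{i,m}G_{i,n}(s_n)]\le C\sqrt{x_n\kappa}.\tag{10}$$

*Step 3: the terms $F_{i,n}$.* Write $Z=Z_{j,n}$, $V=\exp((Z^+)^2/8)$ and $d=\sqrt n\Delta$, and now let $\xi=Z-E_\lambda Z$. We claim that at $s_n$,
$$F_{i,n}\le\rho_i\min\{n,2T/V\}+\rho_j\,nV^2\mathbf 1[Z>0].\tag{11}$$
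This is clear if $n\le2T/V$. Otherwise $V>2T/n>1$, so $Z>0$, and
$$T\sqrt{2\rho_i\rho_j}\le 2T\rho_i/V+TV\rho_j/4\le 2T\rho_i/V+nV^2\rho_j .$$

Multiply (11) by $W_{i,m}$ and take expectations. By (1), we may replace $\rho_i$ and $\rho_j$ with $\Delta_i$ and $\Delta_j$.

The first term matters only when $\Delta_i>0$, in which case $Z=d+\xi$. Then $V\ge e^{d^2/32}$ unless $\xi<-d/2$. By (8) and Cauchy–Schwarz,
$$E_\lambda\big[W_{i,m}\min\{n,2T/V\}\big]\le C\min\{n,Te^{-d^2/32}\}+Cne^{-d^2/8}.$$

The second term matters only when $\Delta_j>0$, in which case $Z=\xi-d$. On the event $Z>0$ we have $Z^2\le\xi^2-d^2$, so $E_\lambda[V^4\mathbf 1[Z>0]]\le3e^{-d^2/2}$. Since $m\le n$, (8) gives
$$E_\lambda\big[W_{i,m}V^2\mathbf 1[Z>0]\big]\le Ce^{d-d^2/4}.$$
Both $e^{-d^2/8}$ and $e^{d-d^2/4}$ are at most $Ce^{-d}$. Hence
$$E[W_{i,m}F_{i,n}(s_n)]\le C(x_n+y_n).\tag{12}$$

*Step 4: summation.* All sums in this step are over $\mathcal S$. From (9), (10) and (12),
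$$\kappa\le C\sum(x_n+y_n)+C\sqrt\kappa\sum\sqrt{x_n}.$$
Solving for $\kappa$ gives
$$\kappa\le C\sum y_n+C\Big(\sum\sqrt{x_n}\Big)^2.\tag{13}$$

For the first sum, fix $\Delta>0$ and consider $\sum\Delta\min\{n,Te^{-n\Delta^2/32}\}$. It is at most $4T\Delta$, which is at most $C\psi(\Delta)$ if $T\Delta^2\le e$. Otherwise let $n_0=64\log(T\Delta^2)/\Delta^2$. The terms with $n\le n_0$ add up to at most $2n_0\Delta$. Each later term is at most $\Delta^{-1}e^{-n\Delta^2/64}$, and these add up to at most $C/\Delta$. The total is at most $C\log(T\Delta^2)/\Delta\le C\psi(\Delta)$.

For the second sum, let $L_n=\min\{(T/n)^{1/4},\log T\}$. Then $\sum1/L_n\le C$, so $(\sum\sqrt{x_n})^2\le C\sum L_nx_n$. For fixed $\Delta>0$, the sum $\sum L_nn\Delta e^{-\sqrt n\Delta}$ is bounded by each of
$$\Delta\sum T^{1/4}n^{3/4}\le CT\Delta,\qquad \sum (Tn)^{1/4}\le C\sqrt T,\qquad \frac{\log T}\Delta\sum n\Delta^2e^{-\sqrt n\Delta}\le \frac{C\log T}\Delta .$$
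The middle bound uses $de^{-d}\le1$. Thus (13) gives $\kappa\le C\,E[\psi(\Delta)]$.

Finally, Lemma 1(d) at $s_0$ with $n=1$, together with $G_{i,1}\le\rho_i+M_j/2$, gives
$$M_i(s_0)\le\kappa+2\rho_i(s_0)+M_j(s_0)/2 .$$
Adding the inequalities for $i=1,2$ and using $\Delta\le C\psi(\Delta)$, we obtain
$$M_1(s_0)+M_2(s_0)\le4\kappa+4E[\Delta]\le C\,E[\psi(\Delta)].\tag{14}$$
The theorem follows from (6). ∎

**Discounting.** The model of [19] has an infinite horizon and a discount factor $\delta$. Our bounds carry over to it. Let $\delta\ge1/2$, $\tau=1/(1-\delta)$ and $T=\lceil\tau\rceil$, and replace $P_i$ by $\delta P_i$ in (2) and in the definition of $D_i$.

For any finite horizon, the computation in Theorem 1 now gives $p\ge(1-\delta)r_\ell+\delta P_wp$, so again $p\ge\mu$. Payoffs lie in $[0,\tau]$, so they converge at every state along a subsequence of horizons. Any such limit solves the stationary version of (2) and has $p\ge\mu$. By the one-shot deviation principle it is a Markov equilibrium of the infinite game.

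For this equilibrium put $K_i=\tau\rho_i-U_j$. Then (4)–(6) hold with discounted sums. Keep the undiscounted definition of excessive functions, and let $M_i$ be the infimum of those above $K_i$, which is excessive. The powers of $\delta$ only help in Lemma 1(a) and in (7). Letting $n\to\infty$ in the derivation of (7) gives $K_i\le\frac{m-1}2\rho_i+\frac\tau mM_j$, which yields Lemma 1(c). The proof of Theorem 2 used only (6) and Lemma 1, so its bound holds for the discounted regret and premium.

## 6 Exact amount of exploration

In this section the prior has a fixed finite support $\Lambda\subset(0,1)^2$ on which $\Delta\ge\Delta_0>0$, and $T\to\infty$. Implied constants may depend on the prior and the values.

Suppose ad $i$ is the worse ad under $\lambda\in\Lambda$. Let $B(\lambda)$ be the set of $\lambda'\in\Lambda$ that have $\lambda'_j=\lambda_j$ and under which ad $i$ is better. These are the alternatives that can be ruled out only by showing the worse ad. With $\mathrm{kl}$ denoting the Bernoulli relative entropy, let
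$$I(\lambda)=\min_{\lambda'\in B(\lambda)}\mathrm{kl}(\lambda_i,\lambda_i'),\qquad c^*=E[\Delta/I(\lambda)],$$
where $1/I(\lambda)=0$ if $B(\lambda)$ is empty. The smallest expected regret that any allocation rule can achieve is $(c^*+o(1))\log T$ [1, 18]. We use this fact only for comparison. Let $N$ be the number of rounds in which the equilibrium shows the worse ad.

**Theorem 3.** *For every $\lambda\in\Lambda$ we have $E_\lambda[N]=(2/I(\lambda)+o(1))\log T$. Hence*
$$\mathrm{Reg}=(2c^*+o(1))\log T .$$
*Moreover, $\mathrm{Prem}=o(\log T)$ and $E[N^2]=O(\log^2T)$.*

*Proof.* By the proof of Theorem 2, $\kappa$ and $M_i(s_0)$ are $O(\log T)$.

*Step 1: the second moment.* Let $H=\sum_{a,b\ge0}P_1^aP_2^bQ$, which is a finite sum. By (4), $D_iH=\sum_bP_j^bQ=K_i$ for both $i$. We evaluate $H(s_0)$ along two paths.

Along the equilibrium path, $H(s_0)$ is the expected sum over rounds of $K_w$, where $w$ is the current winner. By (5), $K_i$ is at least the conditional expectation of $\Delta_i$ times the number of rounds that $i$ wins from now on, including the current one. Therefore
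$$H(s_0)\ge E[\Delta\,N(N+1)/2].$$

Along the diagonal, $H-P_1P_2H=K_1+P_1K_2\le M_1+M_2$. Therefore
$$H(s_0)\le\sum_{n\ge0}E[M_1(s_n)+M_2(s_n)].$$
Each term is $O(\log T)$, since $M_i$ is excessive. The sign of $Z_{1,n}$ identifies the better ad except with probability at most $e^{-n\Delta_0^2}$, so (1) gives $E[\min(\rho_1,\rho_2)(s_n)]\le e^{-n\Delta_0^2}$. By Lemma 1(c) and Jensen's inequality, the $n$th term is also $O(Te^{-n\Delta_0^2/2})$. Thus $H(s_0)=O(\log^2T)$, and $E_\lambda[N^2]=O(\log^2T)$ for each $\lambda\in\Lambda$.

*Step 2: the lower bound.* Let ad $i$ be worse under $\lambda$, suppose $B(\lambda)$ is non-empty, and let $\lambda'$ attain $I(\lambda)$. Let $A$ be the event that ad $i$ wins at most $T/2$ rounds. By Step 1 and Markov's inequality, $\Pr_\lambda[A]\to1$ and $\Pr_{\lambda'}[A]=O(T^{-2}\log^2T)$. The relative entropy between the laws of the play under $\lambda$ and $\lambda'$ is $E_\lambda[N]\,I(\lambda)$. As in [18], we compare the two laws on $A$:
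$$E_\lambda[N]\,I(\lambda)\ge\mathrm{kl}\big(\Pr\nolimits_\lambda[A],\Pr\nolimits_{\lambda'}[A]\big)\ge\Pr\nolimits_\lambda[A]\log\frac1{\Pr_{\lambda'}[A]}-\log2\ge(2-o(1))\log T.\tag{15}$$

*Step 3: the upper bound.* We bound $M_1(s_0)$. We may assume that $\Delta_1>0$ somewhere on $\Lambda$, since otherwise $M_1=0$. Choose $m\in\mathcal S$ with $\sqrt{\log T}\le m<2\sqrt{\log T}$, and let $n=\lceil\log^2T\rceil$. We show each ad $m$ times, then ad 2 another $n$ times, and then only ad 1.

For the first phase, Lemma 1(d) gives
$$M_1(s_0)\le E[M_1(s_m)]+m+\sqrt{2mM_2(s_0)}=E[M_1(s_m)]+O(\log^{3/4}T).$$

For the second phase, use Lemma 1(b), the bound $W_{1,m}\ge1$, and (10):
$$E[M_1(s_m)]-E[M_1(s_{m,m+n})]\le\sqrt{n/m}\;E[G_{1,m}(s_m)]\le C\sqrt{n\kappa}\,e^{-\sqrt m\Delta_0/2}=o(1).$$

For the third phase, Lemma 1(a) and (c) give $M_1-P_1M_1\le\rho_1Y$, where $Y=\min\{1,T\sqrt{2\rho_2/\rho_1}\}$. By (1),
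$$E[M_1(s_{m,m+n})]\le E\Big[\Delta_1\sum_{a=0}^{T-1}Y(s_{a,m+n})\Big].\tag{16}$$

Fix $\lambda$ under which ad 1 is worse. Let $R_{\lambda'}$ be the likelihood ratio of $\lambda'$ to $\lambda$ at $s_{a,m+n}$. By Bayes' rule,
$$Y\le\sum_{\lambda'}\min\{1,\ O(T)\sqrt{R_{\lambda'}}\},$$
where the sum is over those $\lambda'\in\Lambda$ under which ad 1 is better. Fix $\eta\in(0,1)$ and let $a_0=2\log T/((1-\eta)I(\lambda))$. Below, $c>0$ denotes a constant independent of $T$.

- If $\lambda_2'\ne\lambda_2$, then $E_\lambda\sqrt{R_{\lambda'}}$ is a product of factors at most $1$, one for each observation. Each observation of ad 2 contributes a factor at most $e^{-c}$. The total contribution of $\lambda'$ over all $a$ is $O(T^2e^{-cn})=o(1)$.
- If $\lambda'\in B(\lambda)$, then $\log R_{\lambda'}$ is a sum of $a$ bounded independent terms with mean at most $-I(\lambda)$. So $R_{\lambda'}\le e^{-a(1-\eta)I(\lambda)}$ except with probability at most $e^{-ca}$. The total contribution of $\lambda'$ over $a\ge a_0$ is at most
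$$\sum_{a\ge a_0}\big(e^{-ca}+O(T)e^{-a(1-\eta)I(\lambda)/2}\big)=O(1).$$

For $a<a_0$ we use $Y\le1$. The sum in (16) thus has conditional expectation at most $a_0+O(1)$. Since $\eta$ is arbitrary,
$$M_1(s_0)\le\big(2E[\Delta_1/I(\lambda)]+o(1)\big)\log T .$$
The same argument applies to $M_2$, so (6) gives $\mathrm{Reg}+\mathrm{Prem}\le(2c^*+o(1))\log T$.

Now $\mathrm{Reg}=E[\Delta N]$ and $\mathrm{Prem}\ge0$. The lower bounds (15) already add up to $(2c^*-o(1))\log T$. Hence $E_\lambda[N]$ matches its lower bound up to $o(\log T)$ for each $\lambda$, and $\mathrm{Prem}=o(\log T)$. ∎

The extra exploration has a benefit. Fan and Glynn [13] show that algorithms which attain the Lai–Robbins constant typically have polynomially large higher moments of regret, and that lighter tails require a larger constant. Step 2 is an instance of their trade-off, and it applies to any rule with $E[N^2]=T^{o(1)}$. So the equilibrium is asymptotically optimal among all rules whose regret has a subpolynomial second moment.

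## 7 Auctions with three advertisers

The model extends directly to three advertisers, with regret measured against $\max_i\theta_i$. A losing advertiser now cares about who wins. If the continuation payoffs depend only on the state, then advertiser $i$ is willing to pay
$$z_{ij}=r_i+P_iU_i-P_jU_i$$
to take the slot from $j$. A score is undominated exactly when it lies between $\min_{j\ne i}z_{ij}^+$ and $\max_{j\ne i}z_{ij}^+$. A score outside this interval is dominated by the nearer endpoint. For a score inside it, any change is strictly worse when a suitable rival bids between the old and the new score.

An advertiser who neither wins nor sets the price need not satisfy the first identity in (3), and the regret bound fails.

**Theorem 4.** *With three advertisers:*

(a) *there is an instance in which, for every $T$, an equilibrium exists and every equilibrium has regret $T/66$;*

(b) *there is an instance with independent clickabilities in which, for every $T$, some Markov equilibrium has regret $T/114$.*

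*Proof.* (a) All values are $1$ and $\lambda_1=1/2$. The pair $(\lambda_2,\lambda_3)$ equals $(1,1)$, $(\frac12,0)$ or $(0,\frac12)$, with probabilities $\frac1{33}$, $\frac{16}{33}$ and $\frac{16}{33}$.

First consider a state in which some ad $i$ is weakly best with probability one. Let $\phi=r_i-\max_{k\ne i}r_k\ge0$. We claim that in every equilibrium $U_i=\sum_{u=0}^{t-1}P_i^u\phi$ and the other two advertisers earn zero. By induction on $t$, each other advertiser $k$ submits $r_k$. Jensen's inequality gives $P_k\phi\le\phi$, so
$$P_kU_i\le\sum_{u=0}^{t-2}P_i^u\phi\le\phi+P_iU_i .$$
Hence winning is optimal for $i$, and all her undominated scores are at least $\max_{k\ne i}r_k$. This proves the claim. The score $\max_kz_{ik}$ is a best response for her, so an equilibrium exists in these states.

Such a state is reached after the first impression of ad 2. After a click ad 2 is weakly best, and otherwise ad 1 is. Evaluating the claim from the initial belief, with $t$ rounds left, gives
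$$P_2U_1=\frac4{33}(t-1),\qquad P_2U_2=\frac1{66}\sum_{u=1}^{t-1}\min\{1,2^{4-u}\}\le\frac5{66},\qquad P_2U_3=0.$$
In the middle sum, the $u$th term comes from $u$ consecutive clicks on ad 2. Ad 3 is symmetric.

We now show by induction that, at the initial belief, ad 1 wins, $U_2=U_3=0$ and $U_1\ge5t/33$. Showing ad 1 leaves the belief unchanged. So advertisers 2 and 3 have the same dominant score, $\frac9{33}+P_2U_2\le\frac{23}{66}$. Also $P_1U_1\ge P_2U_1=P_3U_1$, so advertiser 1 has a dominant score of at least $1/2$. She wins, and earns at least $5/33$ in this round. Thus ad 1 is always shown, and the regret is $\frac1{33}\cdot\frac12$ per round.

(b) Let $v_1=\frac12$ and $\lambda_1=1$. Let $v_2=1$, with $\lambda_2=1$ with probability $\frac1{57}$ and $\lambda_2=\frac14$ otherwise. Independently, let $v_3=\frac12$, with $\lambda_3=1$ with probability $\frac35$ and $\lambda_3=0$ otherwise. Ties are broken in the order $2,1,3$. Write $\pi$ for the posterior probability that $\lambda_2=1$.

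Advertiser 3 always submits $r_3$. She will never win, so this score is dominant for her. We define the other scores by induction on $t$.

If ad 3 has been shown and $\lambda_3=1$, advertiser 1 submits $\frac12$ and earns zero, and advertiser 2 submits $z_{21}^+=z_{23}^+$. If ad 3 has been shown and $\lambda_3=0$, advertisers 1 and 2 play as in Theorem 1, and $K_2\ge0$ gives $U_1\le t(1-\pi)/4$. In all remaining states, therefore,
$$r_3=\tfrac3{10},\qquad P_3U_1\le\tfrac1{10}(t-1)(1-\pi).\tag{17}$$
These states fall into three cases.

*Case 1: ad 2 has never been shown, or has had an impression without a click.* Advertiser 2 submits $r_2<\frac3{10}$ and advertiser 1 submits $z_{13}$. We claim that $U_1=t/5$ and $U_2=0$. By induction, using Case 3 for a first click, $z_{21}=r_2$. By (17), $z_{13}\ge\frac12$. So advertiser 1 wins at price $\frac3{10}$. Her only alternative is to let ad 3 win, which is worse. Advertiser 2 does not want to outbid her.

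*Case 2: ad 2 has had at least two impressions, all clicked.* The scores are $z_{12}$ and $z_{21}$. Consider these states together with the states of Case 1 in which ad 2 has missed a click. On this set, $U_1$ and $U_2$ satisfy (2) with $r_2$ replaced by $\tilde r_2=\max(r_2,\frac3{10})$. The proof of $p\ge P_wp$ in Theorem 1 applies, because $P_1\tilde r_2=\tilde r_2$ and $P_2r_1=r_1$. Hence $p\ge\frac3{10}$. So no unilateral deviation by advertiser 1 or 2 gives the slot to ad 3, and both scores are best responses. Since $\tilde r_2-\frac3{10}\le\frac7{10}\pi$, (3) also gives $U_2\le\frac7{10}\pi t$.

*Case 3: ad 2 has had exactly one impression, which was clicked.* Here $\pi=\frac1{15}$ and $r_2=\frac3{10}$. Advertiser 2 submits $z_{21}$ and advertiser 1 submits $\max(z_{12},z_{21})$. We claim that $U_2=0$ and $U_1\ge\frac7{50}(t-1)$. By induction, Case 2 and (17),
$$\tfrac3{10}\le z_{21}\le\tfrac3{10}+\tfrac7{150}(t-1)\le\tfrac12+\tfrac7{50}(t-2)-\tfrac7{75}(t-1)\le z_{13}.$$
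So advertiser 1's score is undominated. She wins exactly when $z_{12}>z_{21}$, which is a best response. Advertiser 2 either loses or pays her full willingness $z_{21}$, so $U_2=P_1U_2=0$, and she cannot do better. The next impression of ad 2 is not clicked with probability $\frac7{10}$, so $U_1\ge P_2U_1\ge\frac7{10}\cdot\frac{t-1}5$.

Play starts in Case 1 and stays there. The regret is $\frac1{57}\cdot\frac12$ per round. ∎

Two questions remain open. We do not know whether three or more advertisers with independent clickabilities always have *some* equilibrium with small regret. We also do not know whether the factor two of Theorem 3 persists for priors with a density, where Theorem 2 gives only the order of the regret.
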